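# What Is Metadata Worth? A Sharp Recovery Threshold for Every Calibration Channel in Sparse Multi-Source Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A calibration record can help a learner even when it aligns no pair of sources. Xiang and Zhou showed that, in a Gaussian model with unknown source signs, metadata with enough *aligned mass* permits recovery of a $k$-sparse direction in $\mathbb R^d$. We replace this sufficient condition by a necessary and sufficient one, with the exact constant, for every metadata channel. When $k=o(d)$, the best squared overlap is asymptotically the probability that a single log-likelihood ratio exceeds $(1\pm o(1))k\log(d/k)$. The underlying bounds hold at finite size and allow arbitrary dependence between sources. For weak sources the criterion becomes an explicit formula in a quantity we call *sequential aligned mass*. We use it to find the exact recovery threshold for random comparison graphs on both sides of the Kesten–Stigum point, and the minimal number of non-adaptive comparisons.

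## 1 Introduction

When sources record a common signal with unknown polarities, averaging them destroys it. Calibration records can repair this, but they are noisy and costly. A designer therefore needs to know whether a given set of records is enough, and how few records could be enough.

Xiang and Zhou [1] posed a clean version of this problem. There are $L$ sources with $s$ samples each, $n=Ls$ samples in total, and a sparse signal of magnitude $\theta$. Their main theorem shows that recovery succeeds if the metadata yields sample weights whose aligned mass $M_q$ satisfies $\theta^2M_q\gtrsim k\log(ed/k)$ and is spread over enough sources. Their converse concerns a learner with no calibration. These results leave open the sharp constants, the value of weak calibration, and whether aligned mass is needed at all.

Consider sensors compared in a few random pairs, too few to estimate their orientations. The resulting aligned mass is $o(n)$. We show that such records can nevertheless divide the required sample size by an arbitrarily large constant. Other records have exactly the alignment capacity of source labels and are as useful as the true signs.

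The difficulty is that conditioning on metadata makes the sources dependent in an arbitrary way. Our main observation is that the recovery problem can be solved without understanding this dependence. Gaussian hypercontractivity compares the likelihood of every partly correct direction with that of the true one, whatever the metadata is. Write $H=k\log(d/k)$. Our contributions are:

1. We prove matching upper and lower bounds for every metadata channel, at every source strength and every sparsity $k=o(d)$ (Theorem 1).
2. For weak sources we show that the threshold is $\frac14\theta^4ns+\frac1\pi\theta^2M_{\rm seq}=H$, where $M_{\rm seq}$ is the sequential aligned mass (Theorem 2). We also relate $M_{\rm seq}$ to aligned mass (Proposition 3).
3. We evaluate the threshold for the comparison graph of [1], with no logarithmic degree condition (Theorem 4), and we determine the minimal calibration budget (Theorem 5).

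Sharp thresholds of this kind are familiar when samples are independent. What is new here is a threshold under arbitrary metadata, together with its evaluation. Section 4 credits the tools.

## 2 Model, metadata, and information

### 2.1 The multi-source model

We use the model of [1]. Let $\mathcal V=\{v\in\{0,\pm k^{-1/2}\}^d:\|v\|_0=k\}$. For an unknown $V\in\mathcal V$ we observe
$$W_{\ell r}=\theta a_\ell V+\varepsilon_{\ell r},\qquad \ell\le L,\ r\le s,$$
with independent $a_\ell\sim N(0,1)$ and $\varepsilon_{\ell r}\sim N(0,I_d)$. The *gauge* of source $\ell$ is $\sigma_\ell=\operatorname{sign}a_\ell$, and its amplitude is $|a_\ell|$.

Contrasts within a source are independent noise. It therefore suffices to keep the $L\times d$ matrix with rows $s^{-1/2}\sum_rW_{\ell r}$:
$$X=\sqrt\lambda\,aV^\top+G,\qquad \lambda=\theta^2s,$$
where $G$ is standard Gaussian. The *micro-source regime* is $\lambda\to0$. Logarithms are natural, $h=\log(d/k)$, and $H=kh$.

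### 2.2 Which metadata is covered?

We include the calibration design in the metadata $\mathfrak M$. As in [1], $\mathfrak M$ is *valid* if, given $\sigma$, it is independent of $V$, the amplitudes, and the noise. The basic example is a *comparison* of sources $\ell$ and $i$. It returns $\sigma_\ell\sigma_i$ times an independent sign of mean $\alpha\in(0,1]$.

Theorem 1 needs less than validity. There, $(a,\mathfrak M)$ may have **any** joint law, provided it is independent of $V$ and the noise. This covers constant amplitudes, dependent gauges, and metadata that reveals amplitudes. All later results concern valid metadata and Gaussian $a$.

With $V$ uniform on $\mathcal V$, we measure performance by
$$\mathrm{Opt}=\sup_{\widehat V}\mathbb E\langle\widehat V,V\rangle^2,$$
where $\widehat V$ ranges over unit-vector estimators based on $(X,\mathfrak M)$.

### 2.3 Three measures of metadata

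For sample weights $q$, the aligned mass of [1] is $M_q=(\sum_{\ell,r}q_{\ell r}\sigma_\ell)^2/\|q\|^2$. Its largest posterior expectation is the *alignment capacity*
$$\mathcal C(\mathfrak M)=s\,\lambda_{\max}(\Gamma(\mathfrak M)),\qquad \Gamma(\mathfrak M)=\mathbb E[\sigma\sigma^\top\mid\mathfrak M].$$

Our two measures use the projection $Y=XV$, which is $\sqrt\lambda a$ plus standard Gaussian noise. Its density given $\mathfrak M$, relative to $N(0,I_L)$, is
$$F(y)=\mathbb E\big[e^{\sqrt\lambda\langle a,y\rangle-\lambda\|a\|^2/2}\mid\mathfrak M\big].$$
The *projected information* is the random variable
$$\imath=\log F(Y).$$
Its law does not depend on $V$, $d$, or $k$. The *sequential aligned mass* is
$$M_{\rm seq}=s\sum_{\ell=1}^Lx_\ell^2,\qquad x_\ell=\mathbb E[\sigma_\ell\mid\mathfrak M,Y_1,\dots,Y_{\ell-1}].$$
It measures how well each gauge can be predicted once the metadata is combined with the earlier projections. It equals $0$ for source labels and $n$ for the true signs.

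## 3 Main results

We first give the general threshold and then evaluate it. Proofs are in Appendix A.

### 3.1 Projected information decides recovery

**Theorem 1 (Sharp threshold for arbitrary metadata).** *Let $0<\epsilon,\delta<1$, and put*
$$h_\epsilon=\log\frac{2ed}{\epsilon k},\qquad b_+=\log\frac{4e}\epsilon+\frac{\log(2/\delta)}{\lceil\epsilon k\rceil},\qquad b_-=\frac{\log3+4\log(1/\epsilon)}\epsilon .$$
*The following hold for every $L$, $\lambda$, and law of $(a,\mathfrak M)$.*

*(a) Let $\tau_+=k(\sqrt{h_\epsilon+b_+}+\sqrt{b_+})^2$. For each fixed $V$, any $\widehat V\in\arg\max_{v\in\mathcal V}F(Xv)$ satisfies*
$$\mathbb P\big(|\langle\widehat V,V\rangle|\le1-\epsilon\big)\le\mathbb P(\imath<\tau_+)+\delta .$$

*(b) If $b_-<h$ and $\tau_-=k(\sqrt h-\sqrt{b_-})^2$, then $\mathrm{Opt}\le\mathbb P(\imath>\tau_-)+2\epsilon$.*

*(c) Along any sequence of models with $d/k\to\infty$, for each fixed $\xi>0$,*
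$$\mathbb P\big(\imath\ge(1+\xi)H\big)-o(1)\le\mathrm{Opt}\le\mathbb P\big(\imath\ge(1-\xi)H\big)+o(1).\tag{1}$$

When $\imath$ concentrates, recovery is all-or-nothing. Above the threshold the overlap tends to one, and below it no estimator achieves constant overlap. The theorem also covers channels where $\imath$ does not concentrate, such as a calibration device that fails with constant probability.

Part (a) also improves the guarantee for the linear estimator of [1]. Given $q$ and $a$, their weighted average is $\theta A_qV+N(0,I_d)$, with $A_q=\sum q_{\ell r}a_\ell/\|q\|$. This is our model with $L=1$. There $\widehat V$ is top-$k$ thresholding up to a global sign, and $\imath\sim N(\theta^2A_q^2/2,\theta^2A_q^2)$. Under their source-count condition, $A_q^2\gtrsim M_q$ with probability $1-\delta$. So the requirement $\theta^2M_q\gtrsim\epsilon^{-2}(k\log(ed/k)+\log(2/\delta))$ in [1, Theorem 4] relaxes to
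$$\theta^2M_q\gtrsim k\log\frac{ed}{\epsilon k}+\epsilon^{-1}\log\frac2\delta .$$

### 3.2 For weak sources, metadata is worth its sequential aligned mass

**Theorem 2 (Micro-source threshold).** *Let $\lambda\to0$ and $d/k\to\infty$. For any valid metadata, define*
$$T=\tfrac14\theta^4ns+\tfrac1\pi\theta^2M_{\rm seq}.$$
*Then $|\imath-T|/(T+H)\to0$ in probability. In particular, (1) holds with $T$ in place of $\imath$.*

The sparse-PCA scale and the sparse-mean scale of [1] thus add, with coefficients $1/4$ and $1/\pi$.

### 3.3 Why aligned mass is not necessary

**Proposition 3 (Comparing the two masses).** *Let $\lambda\to0$ and $L\lambda\to\infty$.*

*(a) Every valid $\mathfrak M$ satisfies $\mathbb EM_{\rm seq}\ge\mathbb E\,\mathcal C-o(n)$.*

*(b) If $L\lambda/\log L\to\infty$, there is valid metadata with $\mathcal C=s$ and $M_{\rm seq}/n\to1$ in probability.*

*(c) Let $\mathfrak M^+$ consist of a valid $\mathfrak M$ and $j$ comparisons of independent uniform pairs in $[L]^2$. Then*
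$$\mathbb EM_{\rm seq}(\mathfrak M)\le\mathbb E\,\mathcal C(\mathfrak M^+)+n\sqrt{L\lambda/(j\alpha^2)} .$$

Source labels also have $\mathcal C=s$, so part (b) shows that alignment capacity cannot characterize recovery. Part (c) is a partial converse in its favor. For fixed $\alpha$, adding $o(L)$ random comparisons converts all but $o(n)$ of the expected sequential mass into alignment capacity.

### 3.4 A comparison graph changes the rate at the Kesten–Stigum point

In the graph channel of [1], each pair of sources is compared independently with probability $p$. The guarantee there needs $pL\gtrsim\log L$ and $\alpha^2pL\ge C$ for a large constant $C$. Suppose instead only that $\alpha^2pL\to\nu$.

For $\nu>1$ and $0<\alpha<1$, take a Galton–Watson tree with Poisson$(\nu/\alpha^2)$ offspring. Give the root a uniform sign. Each child receives its parent's sign times an independent sign of mean $\alpha$. Let $Q(\nu,\alpha)$ be the limit, as $t\to\infty$, of the expected squared posterior mean of the root, given the tree and the signs at depth $t$. Let $Q(\nu,0)$ be the positive solution of
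$$Q=\mathbb E\tanh\big(\nu Q+\sqrt{\nu Q}\,N\big),\qquad N\sim N(0,1).\tag{2}$$
This solution exists and is unique for $\nu>1$ [4].

**Theorem 4 (Comparison graphs).** *Let $\lambda\to0$ and $L\lambda\to\infty$. The following limits hold in probability.*

*(a) If $\nu<1$, then $M_{\rm seq}/(n\lambda)\to\nu/(\pi(1-\nu))$.*

*(b) If $1<\nu<\infty$ and $\alpha$ is fixed in $(0,1)$ or tends to $0$, then $M_{\rm seq}/n\to Q:=Q(\nu,\lim\alpha)\ge1-1/\nu$. If $\nu=\infty$, then $M_{\rm seq}/n\to1$.*

For $d/k\to\infty$, Theorem 2 now gives the table below. If the entry divided by $H$ has limit above one, then $\mathrm{Opt}\to1$. If the limit is below one, then $\mathrm{Opt}\to0$.

| Graph | Quantity to compare with $k\log(d/k)$ |
|---|---|
| $0\le\nu<1$ | $\big(\frac14+\frac{\nu}{\pi^2(1-\nu)}\big)\theta^4ns$ |
| $1<\nu<\infty$ | $\frac Q\pi\,\theta^2n$ |
| $\nu=\infty$ | $\frac1\pi\,\theta^2n$ |

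The passage from the sparse-PCA rate to the sparse-mean rate therefore occurs exactly at $\alpha^2pL=1$. Below this point the graph still divides the required sample size by $1+4\nu/(\pi^2(1-\nu))$.

### 3.5 A star of comparisons meets the minimal budget

Let $\Delta=H-\frac14\theta^4ns$ be the information that source labels leave missing, and set
$$m^*=\frac{\pi\Delta}{\alpha^2\theta^2s},\qquad \phi(z)=\frac{(1+z)\log(1+z)+(1-z)\log(1-z)}2=\sum_{j\ge1}\frac{z^{2j}}{2j(2j-1)} .$$

**Theorem 5 (Calibration budget).** *Let $\lambda\to0$, $d/k\to\infty$, and $\liminf\Delta/H>0$.*

*(a) Valid metadata with $\mathrm{Opt}\to1$ must have $I(\sigma;\mathfrak M)\ge(1-o(1))\,\pi\Delta/(2\lambda)$.*

*(b) If $m$ non-adaptive comparisons give $\mathrm{Opt}\to1$, then $m\ge(1-o(1))m^*$. If each pair may depend on earlier outcomes, then $m\ge(1-o(1))\frac{\alpha^2}{2\phi(\alpha)}m^*$.*

*(c) Suppose $H=o(\theta^2n)$, and fix $\xi>0$. Make $\lceil(1+\xi)m^*\rceil$ comparisons with source $1$, spread as evenly as possible over the other sources. Then $\mathrm{Opt}\to1$.*

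The hypotheses of (c) lie inside the separation window of [1]. The design there uses order $L\max\{\log L,\alpha^{-2}\}$ comparisons, whereas $m^*=o(L/\alpha^2)$. Adaptivity saves at most a factor $2\log2$. As $\alpha\to0$ it saves nothing, and the star also attains the bound in (a).

## 4 Related work

The model, aligned mass, and the separation between labels and calibration are due to Xiang and Zhou [1]. All-or-nothing transitions have been studied in sparse regression [5], generalized linear models [6], and Gaussian additive models [7]. The closest matrix result is that of Barbier and Macris [8]. They treat factors with i.i.d. entries, $L\asymp d$, and $k\gg d^{2/3}$, and obtain from a variational formula the threshold corresponding to $M_{\rm seq}=0$. Scarlett and Cevher [9] give information-density bounds for support recovery from independent samples. Azar and Nadler [10] give lower bounds for sparse mixtures with some labels revealed. Contextual block models [11] combine a graph with dense covariates, and the role of $\nu=1$ in estimating the signs themselves is known [12].

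The proof of Theorem 1 combines Nelson's inequality [2] with the information-spectrum viewpoint [13] and Gallager's fractional moments [14]. Its converse uses the planting argument, as in [15]. Reverse hypercontractivity has been used for coding converses [16]. Lemma 8 is the information-percolation comparison of [17, 18], which we reprove in the form needed. Proposition 3(c) adapts the pinning argument [19], and Theorem 5(a) is in the spirit of Erkip and Cover [20]. Theorem 4 uses self-avoiding path estimators, as in [21], and relies on the tree uniqueness theorem of Yu and Polyanskiy [3].

## 5 Conclusion

For sublinear sparsity, the value of a calibration channel is determined by how well it lets one recognize the data projected on the true direction. For weak sources this is a sum of squared gauge predictions. That sum can be computed for random graphs and optimized over comparison designs. A natural next question is which channels allow the threshold to be reached in polynomial time.

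## Appendix A: Proofs

### A.1 A hypercontractive bound on competing directions

We use Nelson's theorem [2] in its two-function form. Let $N,N'$ be jointly Gaussian standard vectors in $\mathbb R^L$ with cross-covariance $rI_L$. If $b,c\in(0,1]$ and $(1-b)(1-c)\ge r^2bc$, then for all $f,g\ge0$,
$$\mathbb E[f(N)^bg(N')^c]\le(\mathbb Ef(N))^b(\mathbb Eg(N'))^c.\tag{3}$$

Condition on $V$ and $\mathfrak M$, and let $S$ be the support of $V$. Partition $\mathcal V$ into classes $\mathcal V_u$ according to the restriction $u$ of $v$ to $S$, viewed as a vector in $\mathbb R^d$. There are at most $3^k$ nonempty classes. For one of them, put
$$\rho=|\langle u,V\rangle|,\qquad Z_u=\sum_{v\in\mathcal V_u}F(Xv).$$
Every $v\in\mathcal V_u$ has $|\langle v,V\rangle|=\rho$, and $\rho\le\|u\|_0/k=\|u\|^2$.

**Lemma 6.** *For $0<c<1$ and $\rho'=\rho/(1-c+c\rho)$,*
$$\mathbb E\big[Z_u^c\,e^{-c\rho'\imath}\big]\le|\mathcal V_u|^c .$$

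*Proof.* Let $\mathbb E_0$ denote expectation for a standard Gaussian $X$. The true law of $X$ has density $F(XV)$ relative to this one. The density depends only on the columns $X_S$, so the other columns are standard Gaussian and independent of $X_S$. Hence, for $v\in\mathcal V_u$,
$$\mathbb E[F(Xv)\mid X_S]=F_u(Xu),\qquad F_u(y):=\mathbb EF\big(y+\sqrt{1-\|u\|^2}\,N\big).$$
Also $\mathbb E_0F_u(Xu)=\mathbb E_0F(XV)=1$. Jensen's inequality given $X_S$, followed by the change of measure, gives
$$\mathbb E\big[Z_u^ce^{-c\rho'\imath}\big]\le|\mathcal V_u|^c\,\mathbb E_0\big[F(XV)^{1-c\rho'}F_u(Xu)^c\big].$$

If $u=0$, the last expectation equals one. Otherwise, under $\mathbb E_0$ the vectors $XV$ and $Xu/\|u\|$ are standard Gaussian with cross-covariance $rI_L$, where $r^2=\rho^2/\|u\|^2\le\rho$. The exponent $b=1-c\rho'=(1-c)/(1-c+c\rho)$ satisfies $(1-b)(1-c)=\rho bc$. So (3) bounds the expectation by one. ∎

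We will use the elementary bounds $\rho'\le\rho/(1-c)$ and $1-\rho'\ge(1-c)(1-\rho)$.

### A.2 Proof of Theorem 1

**Recovery.** Take $c=\sqrt{b_+}/(\sqrt{h_\epsilon+b_+}+\sqrt{b_+})$, so that $c(1-c)\tau_+/k=ch_\epsilon+b_+$. Consider a class with $\rho=1-j/k$, where $\lceil\epsilon k\rceil\le j\le k$. Its members have $i=k-\|u\|_0\le j$ nonzero coordinates outside $S$. Thus
$$|\mathcal V_u|=2^i\binom{d-k}i\le(2ed/j)^j\le e^{jh_\epsilon}.$$
If $\widehat V\in\mathcal V_u$, then $Z_u\ge F(XV)=e^\imath$. By Markov's inequality and Lemma 6,
$$\mathbb P(\widehat V\in\mathcal V_u,\ \imath\ge\tau_+)\le|\mathcal V_u|^ce^{-c(1-\rho')\tau_+}\le e^{j(ch_\epsilon-c(1-c)\tau_+/k)}=e^{-jb_+}.$$

Each coordinate of $S$ contributes $0$, $1$, or $2$ to $k(1-\langle u,V\rangle)$. Allowing for the global sign, the number of classes with this $j$ is at most twice the coefficient of $z^j$ in $(1+z+z^2)^k$. This is at most $2\binom{2k}j\le2(2e/\epsilon)^j$. Part (a) follows because
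$$\sum_{j\ge\lceil\epsilon k\rceil}2(2e/\epsilon)^je^{-jb_+}\le\sum_{j\ge1}2^{-j}\delta=\delta .$$

**Two posterior draws are nearly orthogonal.** Let $V$ be uniform and put $Z=|\mathcal V|^{-1}\sum_vF(Xv)$. Given $\mathfrak M$, this is the density of $X$ relative to the standard Gaussian law, so $\mathbb P(Z\le\epsilon^2)\le\epsilon^2$. The posterior is $\Pi(v)=F(Xv)/(|\mathcal V|Z)$. Draw $V'$ from $\Pi$, independently of $V$ given $(X,\mathfrak M)$.

Take $c=\sqrt{b_-/h}$, so that $\tau_-=(1-c)^2H$. On $\{Z>\epsilon^2\}$,
$$\Pi(\mathcal V_u)\le\Pi(\mathcal V_u)^c\le\epsilon^{-2}(Z_u/|\mathcal V|)^c .$$
A uniform support contains the support of $u$ with probability at most $(k/d)^{\|u\|_0}$. Hence $|\mathcal V_u|/|\mathcal V|\le e^{-\rho H}$. For a class with $\rho\ge\epsilon$, Lemma 6 gives
$$\mathbb P(V'\in\mathcal V_u,\ \imath\le\tau_-,\ Z>\epsilon^2\mid V)\le\epsilon^{-2}e^{-c\rho H+c\rho'\tau_-}\le\epsilon^{-2}e^{-c^2\rho H}\le3^{-k}\epsilon^2 .$$
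Sum over these classes, and add the contributions of $\{Z\le\epsilon^2\}$ and of overlaps below $\epsilon$. This yields
$$\mathbb E\big[\langle V,V'\rangle^2\mathbf 1\{\imath\le\tau_-\}\big]\le3\epsilon^2.\tag{4}$$

**From posterior draws to estimators.** Let $\Sigma=\sum_v\Pi(v)\mathbf 1\{F(Xv)\le e^{\tau_-}\}vv^\top$. Expanding the square shows that $\mathbb E\|\Sigma\|_F^2$ is at most the left side of (4). For any estimator,
$$\mathbb E\big[\langle\widehat V,V\rangle^2\mathbf 1\{\imath\le\tau_-\}\big]=\mathbb E[\widehat V^\top\Sigma\widehat V]\le\mathbb E\|\Sigma\|_F\le\sqrt3\,\epsilon .$$
This proves (b).

For fixed $\epsilon=\delta$ we have $\tau_\pm=H+O(k\sqrt h)=(1+o(1))H$. Letting $\epsilon\to0$ slowly gives (c). ∎

### A.3 A chain rule for projected information

From now on the metadata is valid and $\lambda\le1$. Write $U=\sum_\ell x_\ell^2=M_{\rm seq}/s$. Marginally, the $Y_\ell$ are i.i.d. $N(0,1+\lambda)$. With $\Phi$ the normal distribution function, Gaussian conditioning gives
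$$w_\ell:=\mathbb E[\sigma_\ell\mid Y_\ell]=2\Phi(\sqrt\lambda N_\ell)-1,\qquad N_\ell=Y_\ell/\sqrt{1+\lambda}.$$
So $w_\ell$ is symmetric, $\eta:=\mathbb Ew_\ell^2=2\lambda/\pi+O(\lambda^2)$, and $\mathbb Ew_\ell^4\le3\lambda^2$.

Given $(\sigma,\mathfrak M,Y_{<\ell})$, the density of $Y_\ell$ relative to $N(0,1+\lambda)$ is $1+\sigma_\ell w_\ell$. Given only $(\mathfrak M,Y_{<\ell})$, it is therefore $1+x_\ell w_\ell$. Consequently
$$\imath=\imath_{\rm src}+\Psi,\qquad\imath_{\rm src}=\frac\lambda2\sum_\ell N_\ell^2-\frac L2\log(1+\lambda),\qquad\Psi=\sum_\ell\log(1+x_\ell w_\ell).\tag{5}$$

**Lemma 7.** *Uniformly over valid metadata,*
$$I(\mathfrak M;Y)=\mathbb E\Psi=(1+O(\lambda))\frac\lambda\pi\,\mathbb EU.\tag{6}$$
*For $t,\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\Big|\Psi-\frac\eta2U\Big|\le\Big(\frac{t\eta}2+3\lambda^2\Big)U+\frac{\log(2/\delta)}t .\tag{7}$$

*Proof.* Let $w$ have the marginal law of $w_\ell$. Given $(\mathfrak M,Y_{<\ell})$, the $\ell$th term of $\Psi$ has mean $\mathbb E_w\phi(x_\ell w)$. Since $z^2/2\le\phi(z)\le z^2/2+z^4$, we obtain (6).

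The conditional mean of $(1+x_\ell w_\ell)^{\pm t}$ is $\mathbb E_w(1+x_\ell w)^{1\pm t}$. By symmetry, only even terms of the binomial series survive. For $j\ge1$, the coefficients $\binom{1+t}{2j}$ are nonnegative and sum to $2^t-1\le t$. The coefficients $\binom{1-t}{2j}$ are nonpositive. The two conditional means are thus at most
$$\exp\Big(tx_\ell^2\Big[\frac{1+t}2\eta+3\lambda^2\Big]\Big)\qquad\text{and}\qquad\exp\Big(-tx_\ell^2\,\frac{1-t}2\eta\Big).$$
Dividing by these bounds and multiplying over $\ell$ gives two nonnegative supermartingales. Markov's inequality for each proves (7). ∎

### A.4 Proof of Theorem 2

We have $T=L\lambda^2/4+\lambda U/\pi$ and $H\to\infty$. The variable $\imath_{\rm src}$ has mean $(1+O(\lambda))L\lambda^2/4$ and variance $L\lambda^2/2$. By Chebyshev's inequality,
$$\imath_{\rm src}=L\lambda^2/4+o_{\mathbb P}(L\lambda^2+H).$$
Applying (7) with $t=\delta=H^{-1/2}$ gives $\Psi=\lambda U/\pi+o_{\mathbb P}(\lambda U+H)$. Add the two estimates and apply Theorem 1(c) with $\xi/2$. ∎

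### A.5 Proof of Proposition 3

**(a)** Let $u$ be a top unit eigenvector of $\Gamma(\mathfrak M)$, and put $\Lambda=\frac{2\lambda}\pi\mathbb E\lambda_{\max}(\Gamma)\le L\lambda$. Jensen's inequality over the amplitudes gives $\mathbb E\langle u,Y\rangle^2\ge1+\Lambda$. A real variable with second moment $v$ has divergence at least $\frac12(v-1-\log v)$ from $N(0,1)$. By data processing,
$$\mathbb E\imath\ge\tfrac12\big(\Lambda-\log(1+\Lambda)\big)=\tfrac\lambda\pi\mathbb E\lambda_{\max}(\Gamma)-o(L\lambda).$$
By (5) and (6), $\mathbb E\imath=\frac\lambda\pi\mathbb EU+o(L\lambda)$. Comparing the two proves (a).

**(b)** Choose $r$ with $L<2^r\le2L$, and distinct characters $\chi_1,\dots,\chi_L$ of $\mathbb F_2^r$. Draw a hidden uniform $z\in\mathbb F_2^r$ and release $\mathfrak M=(\sigma_\ell\chi_\ell(z))_{\ell\le L}$. Since $\mathfrak M$ is independent of $z$, orthogonality of characters gives $\Gamma=I_L$. Hence $\mathcal C=s$.

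On the other hand, $(\mathfrak M,z)$ determines $\sigma$. Applying (6) to the true signs,
$$I(\mathfrak M;Y)\ge I(\sigma;Y)-\log(2L)=(1-o(1))L\lambda/\pi .$$
So $\mathbb EU/L\to1$ by (6). As $U\le L$, the convergence also holds in probability.

**(c)** We prove a more general bound. If $Y'$ is independent of $\mathfrak M^+$ given $\sigma$, then
$$\mathbb E\big\|\mathbb E[\sigma\mid\mathfrak M,Y']\big\|^2\le\mathbb E\lambda_{\max}(\Gamma(\mathfrak M^+))+L\sqrt{\frac{2I(\sigma;Y')}{j\alpha^2}} .\tag{8}$$

Let $\mathfrak M_i$ consist of $\mathfrak M$ and the first $i$ comparisons. By the chain rule, there is an $i<j$ such that comparison $i+1$ has mutual information at most $I(\sigma;Y')/j$ with $Y'$, given $\mathfrak M_i$. Put $\Gamma=\Gamma(\mathfrak M_i)$ and $\Gamma'=\mathbb E[\sigma\sigma^\top\mid\mathfrak M_i,Y']$. Given the chosen pair, the outcome has mean equal to the corresponding entry of $\alpha\Gamma$ without $Y'$, and of $\alpha\Gamma'$ with $Y'$. Pinsker's inequality gives
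$$\frac{\alpha^2}{2L^2}\,\mathbb E\|\Gamma'-\Gamma\|_F^2\le\frac{I(\sigma;Y')}j .$$

With $\mu=\mathbb E[\sigma\mid\mathfrak M_i,Y']$ we have $\Gamma'\succeq\mu\mu^\top$. Thus $\|\mu\|^2\le\lambda_{\max}(\Gamma)+\|\Gamma'-\Gamma\|_F$. By Jensen's inequality, the left side of (8) is at most $\mathbb E\|\mu\|^2$, and $\mathbb E\lambda_{\max}(\Gamma)\le\mathbb E\lambda_{\max}(\Gamma(\mathfrak M^+))$. This proves (8).

For $Y'=Y$, the left side of (8) is at least $\mathbb EU$, and $I(\sigma;Y)\le I(a;Y)\le L\lambda/2$. ∎

### A.6 Comparing observation channels

Consider finitely many observations that are independent given $\sigma$. Suppose each has conditional density $1+\chi\omega$ relative to its marginal law. Here $\chi$ is a gauge or a product of two distinct gauges, and $\omega\in[-1,1]$ is a function of the observation with symmetric marginal law. Both $Y_\ell$ and comparisons have this form. The *profile* of such an observation is
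$$\psi(b)=\mathbb E\frac{\omega^2}{1-b^2\omega^2},\qquad|b|<1 .$$

**Lemma 8.** *The expected squared posterior mean of $\sigma_\ell$ does not decrease when an observation is replaced by one with the same $\chi$ and a pointwise larger profile. In particular, the replacement may reveal $\chi$ with probability $\mathbb E\omega^2$ and otherwise reveal nothing.*

*Proof.* Condition on the other observations. Let $b$ be the conditional mean of $\chi$, and let $c$ be its conditional covariance with $\sigma_\ell$. If $|b|=1$, the observation changes nothing. Otherwise it has density $1+b\omega$ and shifts the posterior mean of $\sigma_\ell$ by $c\omega/(1+b\omega)$. The expected square therefore grows by $c^2\mathbb E[\omega^2/(1+b\omega)]$, which equals $c^2\psi(b)$ by symmetry. The revealing channel has profile $\mathbb E\omega^2/(1-b^2)\ge\psi(b)$. ∎

After all replacements, each comparison is noiseless ("open") with probability $\alpha^2$, and each $\sigma_i$ with $i<\ell$ is revealed with probability $\eta$. A gauge is then determined if its open component contains a revealed gauge, and is unbiased otherwise. Hence, for non-adaptive comparisons,
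$$\mathbb Ex_\ell^2\le\mathbb P(\text{an open path joins }\ell\text{ to a revealed }i<\ell).\tag{9}$$

### A.7 Proof of Theorem 4(a)

Write $\nu_L=\alpha^2pL$ and $c_t=\frac12\sum_{j=1}^t\nu^j$. Let $B_{\ell i}\in\{0,\pm1\}$ be the comparison outcome, with $0$ for an uncompared pair.

**Upper bound in mean.** Two sources are joined by an open path with probability at most $\sum_{j\ge1}L^{j-1}(\nu_L/L)^j$. By (9), $\mathbb EU\le\eta L(c_\infty+o(1))$.

**A matching predictor.** Fix $t$ and define
$$y_\ell=\sum_{i<\ell}w_i\sum_{P:\ell\to i}\ \prod_{e\in P}\alpha B_e .$$
The inner sum is over self-avoiding paths of length at most $t$ in the complete graph. The variables $\widetilde B_{\ell i}=\alpha B_{\ell i}\sigma_\ell\sigma_i$ and $\widetilde w_i=\sigma_iw_i$ are independent, and $\sigma_\ell y_\ell$ is the same polynomial in them. Their moments satisfy
$$\mathbb E\widetilde B=\mathbb E\widetilde B^2=\nu_L/L\ \ge\ \mathbb E\widetilde B^3=\mathbb E\widetilde B^4,\qquad\mathbb E\widetilde w=\mathbb E\widetilde w^2=\eta,\qquad\mathbb E\widetilde w^3=\mathbb E\widetilde w^4=O(\eta^2).$$
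Counting paths gives $\sum_\ell\mathbb E\sigma_\ell y_\ell=\eta L(c_t+o(1))$.

For higher moments, group tuples of paths by the shape of their union. There are $O_t(1)$ shapes. A shape with $v$ vertices and $f$ edges has at most $L^v$ labelings, each with edge weight at most $(\nu_L/L)^f$. Its total edge weight is thus $O_t(L)$ if it is connected, and $O_t(1)$ if it also contains a cycle.

In $\sum_\ell\mathbb Ey_\ell^2$, identical paths contribute $\eta L(c_t+o(1))$. Pairs with different endpoints contribute $O_t(\eta^2L)$. Distinct paths with the same endpoint create a cycle and contribute $O_t(\eta)$. So $\mathbb E\|y\|^2=\eta L(c_t+o(1))$.

In $\operatorname{Var}\|y\|^2$, two pairs of paths have zero covariance unless their union is connected. In that case, both the joint moment and the product of moments are $O(\eta^2(\nu_L/L)^f)$. Hence $\operatorname{Var}\|y\|^2=O_t(\eta^2L)$, and $\|y\|^2/(\eta L)\to c_t$ in probability.

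**Conclusion.** Since $y_\ell$ is a function of $(\mathfrak M,Y_{<\ell})$, we have $\mathbb Ex_\ell y_\ell=\mathbb E\sigma_\ell y_\ell$. Therefore
$$\mathbb E\|x-y\|^2\le\eta L\,(c_\infty-c_t+o(1)).$$
Letting $t\to\infty$ gives $U/(\eta L)\to c_\infty=\nu/(2(1-\nu))$. Finally, $\eta\sim2\lambda/\pi$. ∎

### A.8 Proof of Theorem 4(b)

**Facts about the tree.** In the tree of Section 3.4, observe each sign at depth $t$ multiplied by an independent sign of mean $\gamma\in(0,1]$. Let $Q_t(\nu,\alpha,\gamma)$ be the expected squared posterior mean of the root. Given a positive root, this posterior mean has the law of
$$y^{(t+1)}=\tanh\sum_{i\le K}\operatorname{artanh}\big(\alpha\zeta_iy_i^{(t)}\big).\tag{10}$$
Here $K$ is Poisson$(\nu/\alpha^2)$, the $\zeta_i$ are signs of mean $\alpha$, and all variables are independent. Also $\mathbb Ey^{(t)}=\mathbb E(y^{(t)})^2=Q_t$.

We use the following consequence of [3, Theorem 1]. For $0<\alpha<1$, the law of $y^{(t)}$ converges weakly to a fixed point of (10) that does not depend on $\gamma\in(0,1]$. In particular $Q_t(\nu,\alpha,\gamma)\to Q(\nu,\alpha)$. We need three further facts.

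(i) *$Q(\nu,\alpha)\ge1-1/\nu$.* Predict the root linearly from the sum of its children's subtree posterior means. Given a positive root, this sum has mean $\nu Q_t/\alpha$ and variance $\nu Q_t/\alpha^2$. So $Q_{t+1}\ge\nu Q_t/(1+\nu Q_t)$. Starting from $Q_0=1$, induction gives $Q_t(\nu,\alpha,1)\ge1-1/\nu$.

(ii) *$\liminf_{\nu'\uparrow\nu}Q(\nu',\alpha)\ge Q(\nu,\alpha)$.* Fix $1<\nu_0<\nu$, put $\gamma=1-1/\nu_0$, and let $\nu'>\nu_0$. Estimate each sign at depth $t$ by the sign of its posterior mean from a deeper level of its own subtree, breaking ties at random. By (i), these estimates are independent symmetric channels with correlation $\mathbb E|y|\ge\mathbb Ey^2\ge\gamma$. Hence $Q(\nu',\alpha)\ge Q_t(\nu',\alpha,\gamma)$. The right side is continuous in $\nu'$. Let $\nu'\uparrow\nu$ and then $t\to\infty$.

(iii) *$Q(\nu',\alpha)\to Q(\nu,0)$ as $(\nu',\alpha)\to(\nu,0)$.* Take a subsequential limit $Q^*$, which is positive by (i). At the fixed point, the sum in (10) is compound Poisson with jumps $O(\alpha)$. Its mean and variance both tend to $\nu Q^*$. By the central limit theorem, $Q^*$ solves (2).

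Now fix $\alpha\in(0,1)$ and $1<\nu<\infty$. The radius-$t$ ball around a source has bounded expected size and converges in total variation to the first $t$ levels of the tree. Multiply each gauge by the comparison outcomes along its path to the center. This turns the comparison model on the ball into the tree model above.

**Upper bound in mean.** Reveal all gauges at distance at least $t$ from $\ell$. Use Lemma 8 to replace each $Y_i$, $i<\ell$, by a revealing channel. Except with probability $C_{t,\alpha,\nu}\eta+o(1)$, the ball is the tree and no interior gauge is revealed. The posterior factorizes over edges, so the rest of the graph is then irrelevant. Thus, for any $\lambda\le1$,
$$\mathbb EU/L\le Q_t(\nu,\alpha,1)+C_{t,\alpha,\nu}\,\eta+o(1).\tag{11}$$

**Lower bound in mean.** Fix $1<\nu'<\nu$, and let $\mathfrak M'$ be the graph channel with parameter $\nu'$. Add $j=\lfloor(\nu-\nu')L/(4\alpha^2)\rfloor$ random comparisons to obtain $\mathfrak M^+$. Let $Y'$ consist of the gauges times independent signs of mean $\gamma$, so that $I(\sigma;Y')=L\phi(\gamma)$.

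Using only radius-$t$ balls, the left side of (8) for $\mathfrak M'$ is at least $L(Q_t(\nu',\alpha,\gamma)-o(1))$. Letting $t\to\infty$ and then $\gamma\to0$ gives
$$\liminf\mathbb E\lambda_{\max}(\Gamma(\mathfrak M^+))/L\ge Q(\nu',\alpha).$$
By Proposition 3(a) and (6), $I(\mathfrak M^+;Y)\ge(Q(\nu',\alpha)-o(1))L\lambda/\pi$.

Delete from $\mathfrak M^+$ the added comparisons that are loops or repeat an earlier pair. Their expected number is $O(1)$, so the mutual information drops by $O(1)=o(L\lambda)$. The remaining edge set is uniform given its size. With probability tending to one it has fewer edges than $\mathfrak M$. The information in a uniform edge set is nondecreasing in its size and is at most $L\lambda/2$. Hence $I(\mathfrak M;Y)\ge I(\mathfrak M^+;Y)-o(L\lambda)$. Together with (6), (ii), and (11), this proves $\mathbb EU/L\to Q(\nu,\alpha)$.

**Growing degrees.** The observation $B_{\ell i}$ has profile $(\nu_L/L)/(1-\alpha^2b^2)$. Suppose $\alpha\to0$, and fix a small $\alpha_0>0$. This profile eventually lies between those of the graphs with parameters $((1-\alpha_0^2)\nu_L,\alpha_0)$ and $(\nu_L,\alpha_0)$. By Lemma 8, $\mathbb EU$ lies between the corresponding means. Letting $\alpha_0\to0$ and using (iii) gives $\mathbb EU/L\to Q(\nu,0)$.

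If $\nu=\infty$, the profile eventually dominates that of the graph $(\nu',1/2)$, for every fixed $\nu'$. By (i), $\mathbb EU/L\to1$. Since $U\le L$, this case is complete.

**Concentration.** Let $\nu<\infty$ and fix a small $\lambda_0$. A superscript $0$ denotes quantities at strength $\lambda_0$. By (11), and the upper comparison above when $\alpha\to0$,
$$\limsup_{\lambda_0\to0}\limsup_{L\to\infty}\mathbb EU^0/L\le Q .$$
Couple the projections by $Y=rY^0+\sqrt{1-r^2}N$, with $r^2=\lambda/\lambda_0$ and fresh noise $N$. Then $x_\ell=\mathbb E[x_\ell^0\mid\mathfrak M,Y_{<\ell}]$, so $\mathbb E\|x^0-x\|^2=\mathbb EU^0-\mathbb EU$. It follows that
$$\mathbb E|U^0-U|/L\le2\sqrt{(\mathbb EU^0-\mathbb EU)/L},$$
which tends to zero in the same iterated limit.

It remains to show that $U^0=\mathbb EU^0+O(\lambda_0L)$ with probability tending to one. By Bayes' rule and a change of gauge,
$$\Psi^0=\log\frac{\sum_{\sigma'}\prod_{\ell<i}(1+\widetilde B_{\ell i}\sigma'_\ell\sigma'_i)\prod_\ell(1+\widetilde w^0_\ell\sigma'_\ell)}{\sum_{\sigma'}\prod_{\ell<i}(1+\widetilde B_{\ell i}\sigma'_\ell\sigma'_i)},$$
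with the independent variables defined in A.7. Resampling one $\widetilde B_{\ell i}$ changes $\Psi^0$ with probability at most $2p$, and by at most $2\log\frac{1+\alpha}{1-\alpha}=O(\alpha)$. Resampling one $\widetilde w_\ell^0$ causes a change with bounded second moment, since $|\log(1\pm w^0_\ell)|\le C(1+(N^0_\ell)^2)$. The Efron–Stein inequality gives $\operatorname{Var}\Psi^0=O(L^2p\alpha^2+L)=O(L)$.

Now (6), and (7) with $t=\lambda_0$ and $\delta=1/L$, give the claim about $U^0$. Letting $\lambda_0\to0$ completes the proof. ∎

### A.9 Proof of Theorem 5

**Lower bounds.** If $\mathrm{Opt}\to1$, Theorem 2 gives $\mathbb P(T\ge(1-\xi)H)\to1$ for every $\xi>0$. Since $\liminf\Delta/H>0$,
$$\mathbb EU\ge(1-o(1))\,\pi\Delta/\lambda .\tag{12}$$
For any valid metadata, data processing and the chain rule give
$$\mathbb EU\le2\sum_\ell\mathbb E\phi(x_\ell)=2\sum_\ell I(\sigma_\ell;\mathfrak M,Y_{<\ell})\le2\sum_\ell I(\sigma_\ell;\mathfrak M,\sigma_{<\ell})=2I(\sigma;\mathfrak M).$$
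This proves (a). Each comparison is one use of a channel with capacity $\phi(\alpha)$. So $I(\sigma;\mathfrak M)\le m\phi(\alpha)$, even with adaptive pairs, and the adaptive bound follows.

For a non-adaptive design, (9) bounds $\mathbb EU$ by the expected number of sources that are not first in their open component. That number is at most the number of open edges. Thus $\mathbb EU\le\alpha^2m$, and (12) completes (b).

**The star.** Let $\mathfrak M'=(\mathfrak M,\sigma_1)$. Since $\sigma_1$ is uniform given $\mathfrak M$, we have $\imath(\mathfrak M)\ge\imath(\mathfrak M')-\log2$. We therefore work with $\mathfrak M'$.

Given $\mathfrak M'$, the gauges are independent. So for $\ell\ge2$, $x_\ell$ depends only on the $r_\ell$ outcomes involving source $\ell$, each multiplied by $\sigma_1$. These variables $x_\ell$ are independent. Linear prediction from the sum of those outcomes gives, for $r_\ell\ge1$,
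$$\mathbb Ex_\ell^2\ge\frac{\alpha^2r_\ell}{1+\alpha^2(r_\ell-1)} .$$
Here $\alpha^2(r_\ell-1)\le\alpha^2m/(L-1)\to0$, because $\Delta\le H=o(L\lambda)$. Hence $\mathbb EU\ge(1-o(1))\alpha^2m\to\infty$, while $\operatorname{Var}U\le\mathbb EU$.

With probability tending to one, then, $T(\mathfrak M')\ge L\lambda^2/4+(1+\xi/2)\Delta=H+\xi\Delta/2$. By Theorem 2, $\imath(\mathfrak M)\ge H+\xi\Delta/4$ with probability tending to one. Theorem 1(c) gives $\mathrm{Opt}\to1$. ∎

## Appendix B: Limitations

The thresholds are statistical. The estimator in Theorem 1 knows the law of $(a,\mathfrak M)$ and in general needs an exhaustive search, and we do not strengthen the conditional hardness result of [1]. Sharpness requires $k=o(d)$, equal-magnitude entries, and isotropic Gaussian noise. It concerns overlap, not exact support recovery. Theorems 1 and 2 also apply at $\nu=1$ and to noiseless graphs with $1<\nu<\infty$, but we have not evaluated $M_{\rm seq}$ in those cases.
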